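# The Expected Depth of Isolation Forest in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isolation Forest (iForest) scores a point by the number of random axis-parallel cuts needed to isolate it. The expectation of this number has a closed form on one-dimensional data, and Zheng et al. left the multi-dimensional case open. We treat arbitrary finite datasets in every dimension $d$. We give an exact expansion of the expected depth $\bar h$, and a simple geometric quantity $\Lambda$ that equals the known formula for $d=1$ and always satisfies $\Lambda/2\le\bar h\le C_d\Lambda$. The optimal constant is $C_d=(1+o(1))\,d\ln d$. The variance of the depth is at most $20d\bar h$, which is optimal up to a constant factor. For $d\ge2$ we locate the worst-case detection thresholds of marginal, central and clustered anomalies. Finally, an exact formula must couple all data points already in the plane, and exact evaluation is #P-hard when $d$ is part of the input.

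## 1 INTRODUCTION

An unsupervised anomaly detector must decide without labels which observations do not belong with the others. iForest (Liu et al., 2008) is a standard tool for this task. It cuts the data at random until every point stands alone, and reports the points that need few cuts. Its preferences are therefore encoded in one function, the expected depth of a point in a random Isolation Tree (iTree).

On the line this function is well understood. For $x_1<\dots<x_n$, the main theorem of Zheng et al. (2025, Theorem 3.5) states that the expected depth of $x_i$ is

$$\bar h(x_i)=\sum_{j=2}^{i}\frac{x_j-x_{j-1}}{x_i-x_{j-1}}+\sum_{j=i+1}^{n}\frac{x_j-x_{j-1}}{x_j-x_i}.\tag{1}$$

Related calculations appear in Morales et al. (2020), Souto Arias et al. (2022) and Pelletier (2024). Pelletier also studies isolated points and large-sample limits under random and regular designs. Jain et al. (2026) derive precise large-sample expansions from (1).

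Much less is known for a general dataset in $\mathbb R^d$. Zheng et al. showed by example that two natural extensions of (1) fail. They suspected that no closed form exists and proposed looking for upper and lower bounds. Szalai and Horváth (2026) extend (1) along a spanning tree, which defines a different detector. Guha (2026) proves localization bounds for trees that choose attributes according to their widths, whereas iForest chooses them uniformly.

This paper studies the original cutting rule, with no sampling model and with tied attribute values allowed. We make three contributions.

1. We extend (1) to every dimension, both exactly and through a geometric formula that is accurate up to factors depending only on $d$. We also replace the factor $n^2$ in the concentration bound of Zheng et al. by a quantity of order $d\bar h$.
2. We carry their three case studies to $d\ge2$, with matching sufficient and necessary conditions. The thresholds contain an unbounded factor that has no counterpart on the line.
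3. We confirm their suspicion about closed forms in two precise senses, one algebraic and one computational.

Section 2 fixes notation. Section 3 treats the depth function, Section 4 the inductive bias, and Section 5 the negative results. Section 6 concludes, and the Appendix contains the proofs.

## 2 PRELIMINARY

**Notations.** We write $y^{(j)}$ for attribute $j$ of $y\in\mathbb R^d$, and $H_k=\sum_{i=1}^k1/i$. Boxes and cubes are closed and axis-parallel unless stated otherwise. Distances are in the maximum norm.

**Settings.** The dataset $D\subset\mathbb R^d$ consists of $n\ge2$ distinct points, and $x\in D$ is the point being scored. For a set $S\ni x$, define its *width* and *radius* in attribute $j$ by

$$w_j(S)=\max_{y\in S}y^{(j)}-\min_{y\in S}y^{(j)},\qquad r_j(S)=\max_{y\in S}|y^{(j)}-x^{(j)}|.$$

Thus $r_j\le w_j\le2r_j$. The attributes in $J(S)=\{j:w_j(S)>0\}$ are called *active*.

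**iForest.** At a node $S$ with at least two points, an iTree picks $j$ uniformly from $J(S)$. It then cuts at a value $s$ drawn uniformly from the range of $S$ in attribute $j$. The child containing $x$ is denoted by $S^{j,s}$. As in Zheng et al., trees use the whole dataset and have no height limit.

The depth $h(x;D)\le n-1$ is the number of cuts on the path to $\{x\}$. Its expectation is $\bar h(x;D)$, shortened to $\bar h(D)$ or $\bar h$. A forest outputs the average $\hat h_M$ of the depths in $M$ independent trees.

## 3 DEPTH FUNCTION OF IFOREST

### 3.1 A monotone random walk

Following Zheng et al., we regard the successive nodes containing $x$ as a random walk absorbed at $\{x\}$. In several dimensions a cut in one attribute can shrink the ranges of all the others. The walk nevertheless preserves inclusion.

**Lemma 3.1 (Monotonicity).** *If $x\in S\subseteq S'$, the two walks can be coupled so that $h(x;S)\le h(x;S')$. In particular, $\bar h(S)\le\bar h(S')$.*

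The coupling adapts the insertion step of robust random cut forests (Guha et al., 2016). Their trees are exactly consistent under insertion and deletion, and iTrees are not (Guha, 2026). Lemma 3.1 says that an inequality survives.

### 3.2 Expected depth of a data point

Let $\mathcal B$ be the family of sets other than $\{x\}$ obtained by intersecting $D$ with a box containing $x$. For $A\subseteq B$ in $\mathcal B$, put

$$p(A,B)=\frac1{|J(B)|}\sum_{j\in J(B)}\frac{w_j(A)}{w_j(B)}.$$

**Proposition 3.2 (Exact expansion).** *For every $D$ and $x\in D$,*

$$\bar h(x;D)=\sum_{m\ge1}(-1)^{m-1}\sum_{\substack{A_1\subsetneq\dots\subsetneq A_m\\ A_i\in\mathcal B}}\ \prod_{i=1}^{m-1}p(A_i,A_{i+1}),$$

*and this value can be computed with $n^{O(d)}$ arithmetic operations.*

For example, take $D=\{(1,1),(2,3),(3,4),(4,5)\}$ and $x=(1,1)$. The expansion gives

$$3-\tfrac7{12}-\tfrac5{12}-\tfrac{17}{24}+\tfrac7{12}\cdot\tfrac{17}{24}=\tfrac{491}{288},$$

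which is the value reported by Zheng et al.

The alternating signs hide the geometry. Formula (1), in contrast, grows the dataset outward from $x$ and adds up each gain in width divided by the current radius. We keep this description and count, at each step, the attribute that gains least:

$$\Lambda(x;D)=\max_{\{x\}=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_m\subseteq D}\ \sum_{k=1}^m\ \min_{j\in J(A_k)}\frac{w_j(A_k)-w_j(A_{k-1})}{r_j(A_k)}.\tag{2}$$

Our main result compares $\Lambda$ with the expected depth.

**Theorem 3.3 (Expected depth in any dimension).** *Let $D\subset\mathbb R^d$ be any dataset and let $x\in D$.*

*(a) If $d=1$, then $\bar h=\Lambda$. Adding the points in order of distance from $x$ attains the maximum in (2) and gives the terms of (1).*

*(b) For every $d$,*

$$\tfrac12\,\Lambda(x;D)\ \le\ \bar h(x;D)\ \le\ 4d(3+\ln d)\,\Lambda(x;D).$$

*If $x$ is a vertex of the bounding box of $D$, the factor $\frac12$ can be replaced by $1$.*

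*(c) The least constant $C_d$ such that $\bar h\le C_d\Lambda$ for all data in $\mathbb R^d$ satisfies $C_d\ge dH_d$, and $C_d=(1+o(1))\,d\ln d$ as $d\to\infty$.*

The constants in Theorem 3.3 depend neither on $n$ nor on the spacing of the data. The factor $\frac12$ is within a factor of two of the best possible, because collinear data have $\bar h=\Lambda$. Applying (1) to the coordinate projections gives no comparable estimate: Appendix A.3 exhibits datasets of bounded depth whose projections all have arbitrarily large depth.

The maximization in (2) can be replaced by a greedy procedure. Set $P_0=D$ and

$$P_{i+1}=\{y\in P_i:\ |y^{(j)}-x^{(j)}|\le r_j(P_i)/2\ \text{ for all }j\}.$$

Let $K$ be the first index with $P_K=\{x\}$.

**Proposition 3.4.** *We have $K/2\le\Lambda\le4K$, and $K$ is computable in time $O(dn\log n)$.*

In fixed dimension, then, iForest measures up to constant factors how many times the data box around $x$ can be halved and refitted before only $x$ remains.

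### 3.3 Concentration of the depth

Zheng et al. (2025, Proposition 3.1) bound the probability of an error $\epsilon$ in $\hat h_M$ by $2\exp(-2M\epsilon^2/n^2)$. Monotonicity removes the explicit dependence on $n$.

**Theorem 3.5 (Concentration).** *For every $D$, $x\in D$ and $\epsilon>0$,*

$$\operatorname{Var}h\le20\,d\,\bar h,\qquad\Pr\big[|\hat h_M-\bar h|\ge\epsilon\big]\le2\exp\Big(-\frac{M\epsilon^2}{96\,d\,(\bar h+\epsilon)}\Big).$$

*There are datasets with arbitrarily large $\bar h$ for which $\operatorname{Var}h/\bar h$ is arbitrarily close to $d-1$.*

Since $\bar h\ge1$, any $M\ge192\,d\,\epsilon^{-2}\ln(2n/\delta)$ trees estimate all $n$ expected depths to relative error $\epsilon\le1$ with probability at least $1-\delta$.

## 4 INDUCTIVE BIAS

Ranking points requires more than constant-factor accuracy. We obtain it when the normal data fill a region. Throughout this section $d\ge2$ is fixed and $Q=[0,R]^d$.

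**Definition 4.1.** A finite set $\mathcal N\subset\Omega$ is *$U$-dense in $\Omega$* if it meets every cube of side $U$ contained in $\Omega$.

Let $\mu_d$ be the expected maximum of $d$ independent standard normal variables, and put

$$\ell=\ln(R/U),\qquad\Gamma=\exp\big(\mu_d\sqrt{2\ell}\big).$$

iForest *detects* the anomalies if each of them has smaller expected depth than every normal point. Each model below has a gap $g$ between anomalies and normal data. We say that its *threshold is $\xi\Gamma$* if the following hold for every fixed $\epsilon\in(0,1)$ and all large $\ell$.

- **Sufficiency.** Detection succeeds on every dataset of the model with $g\ge\xi\Gamma^{1+\epsilon}$.
- **Necessity.** Detection fails on some dataset of the model with $g=\xi\Gamma^{1-\epsilon}$, even one whose normal points lie on the lattice $U\mathbb Z^d$.

### 4.1 Marginal single anomaly

**Theorem 4.2.** *Let the normal points be $U$-dense in $Q$, and let one anomaly lie at distance $g$ from $Q$. The threshold is $U\Gamma$.*

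No constant multiple of the spacing guarantees detection. A normal point in a corner may be isolated by whichever of $d$ attributes shrinks first, while an anomaly facing a side has only one fast attribute. The factor $\Gamma$ measures this advantage. It has no counterpart on the line, where $\mu_1=0$.

### 4.2 Central single anomaly

**Theorem 4.3.** *Let one anomaly lie at the center of $Q$. Let $\Omega$ be $Q$ minus the open cube of radius $g\le R/4$ around it, and let the normal points be $U$-dense in $\Omega$. The threshold is $\sqrt{RU}\,\Gamma$.*

A central anomaly thus needs a gap about $\sqrt{R/U}$ times larger than a marginal one.

The $k$-nearest-neighbor detector behaves differently. For fixed $k$ and large $\ell$, each normal point lies in a cube of side $2\lceil(k+1)^{1/d}\rceil U$ that contains at least $k+1$ normal points. A gap of order $k^{1/d}U$ therefore suffices for that detector in both models.

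### 4.3 Marginal clustered anomalies

**Theorem 4.4.** *Let the normal points be $U$-dense in $Q$, and let every anomaly have first attribute at least $R+g$. Suppose that distances between distinct anomalies lie in $[L,W]$, where $0<L\le\min(U,W)$ and $\ln(W/L)=o(\ell)$. The threshold is $U(W/L)^2\,\Gamma$.*

For lattice-like data there are $n_0\asymp(R/U)^d$ normal points and $n_1\asymp(W/L)^d$ anomalies. The table compares the resulting thresholds with those stated by Zheng et al., in which $\kappa$ is the ratio of the largest to the smallest spacing.

| Anomaly type | $d=1$ (Zheng et al.) | $d\ge2$ (this paper) |
|---|---|---|
| Marginal single | $U\kappa$ | $U\,\Gamma^{1+o(1)}$ |
| Central single | $\Theta(\sqrt{n_0\kappa})$ | $U\,n_0^{1/(2d)}\,\Gamma^{1+o(1)}$ |
| Marginal clustered | $\Theta(n_1^2\kappa)$ | $U\,n_1^{2/d}\,\Gamma^{1+o(1)}$ |

## 5 DISCUSSIONS

Proposition 3.2 is exact but long, while Theorem 3.3 is short but approximate for $d\ge2$. Two obstructions explain this trade-off.

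**No local formula in two or more dimensions.** Once the order of the points is known, each term of (1) involves at most two points besides $x$. In the plane, some term must involve all of them.

**Theorem 5.1.** *Let $d\ge2$ and $m\ge2$. Consider $x=0$ and $D=\{0,y_1,\dots,y_m\}$ with $0<y_1<\dots<y_m$ in every attribute. On no nonempty open set of such configurations is $\bar h$ a finite sum of functions each depending on at most $m-1$ of the points $y_i$.*

**No efficient formula in high dimensions.** The exponent in Proposition 3.2 also has the right order, assuming the Exponential Time Hypothesis (ETH).

**Theorem 5.2.** *Computing $\bar h(x;D)$ exactly is #P-hard under polynomial-time Turing reductions when $d$ is part of the input, even for $D\subset\{0,\dots,n\}^d$. Under ETH, no algorithm computes it in time $\varphi(d)\,n^{o(d)}$ for any computable $\varphi$.*

## 6 CONCLUSIONS

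We extended the depth formula of iForest from the line to arbitrary datasets in $\mathbb R^d$, found the asymptotically optimal upper constant in its geometric form, and proved obstructions to a simple exact form. Monotonicity of the walk also gave concentration bounds and multi-dimensional detection thresholds. Our results concern training points in fully grown trees. We do not know whether the factor $\frac12$ in Theorem 3.3 can always be replaced by $1$.

## A Proofs in Section 3

We often run the walk $S_t$ in continuous time. Each attribute has an independent Poisson clock of rate one. When a clock rings, its attribute is cut if it is active. The sequence of nodes visited is that of the iTree, so for every finite stopping time $\sigma$,

$$\bar h(S_0)=\mathbb E\int_0^\sigma|J(S_t)|\,dt+\mathbb E\,\bar h(S_\sigma).\tag{3}$$

For $j\in J(S_0)$, let $Z_j(t)=w_j(S_t)/w_j(S_0)$. This process is nonincreasing. A ring of clock $j$ multiplies it by at most $\max(V,1-V)$, where $V$ is a fresh uniform variable on $[0,1]$. We have $\mathbb E\max(V,1-V)=3/4$ and $\mathbb E\max(V,1-V)^a\le2/(a+1)$. Hence

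$$\mathbb EZ_j(t)\le e^{-t/4},\qquad\mathbb EZ_j(t)^a\le e^{-t(a-1)/(a+1)}\quad(a>1).\tag{4}$$

We also use potentials. Suppose that $\Phi(\{x\})=0$ and that, at every other node, one cut decreases $\Phi$ by at most $1$ in expectation. Summing along the path gives $\Phi(D)\le\bar h(D)$. Equality holds if the expected decrease is always exactly $1$.

### A.1 Proof of Lemma 3.1

Give both walks the same clocks, and suppose that $S\subseteq S'$ when clock $j$ rings. If $j\notin J(S')$, neither walk moves. Otherwise draw the cut $s$ of $S'$.

If $s$ lies in the range of $S$, it is conditionally uniform there, and we use it for $S$ too. If it does not, then $(S')^{j,s}\supseteq S$, and we cut $S$ independently provided that $j\in J(S)$. Both marginals are correct and inclusion persists. Every cut of $S$ occurs together with a cut of $S'$, which proves the lemma. ∎

### A.2 Proof of Proposition 3.2

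Define $\beta_B$ for $B\in\mathcal B$ by the recursion

$$\beta_B=1-\sum_{A\in\mathcal B,\ A\subsetneq B}\beta_A\,p(A,B),$$

and put $\Phi(S)=\sum_{A\in\mathcal B,\,A\subseteq S}\beta_A$.

Every node $S\ne\{x\}$ of the walk belongs to $\mathcal B$. A set $A\subseteq S$ in $\mathcal B$ fails to be contained in the next node exactly when the cut falls in its range. This has probability $p(A,S)$. Since $p(S,S)=1$, the expected decrease of $\Phi$ is $\sum_{A\subseteq S}\beta_Ap(A,S)=1$. Thus $\bar h(D)=\sum_{A\in\mathcal B}\beta_A$.

Unrolling the recursion, as in the usual chain expansion of a Möbius function, gives the stated formula. Since $|\mathcal B|\le n^{2d}$, the recursion takes $n^{O(d)}$ operations. ∎

### A.3 Proof of Theorem 3.3

**Dimension one.** Formula (1) sums, over the gaps between adjacent points, the length of the gap divided by the distance from $x$ to its far end.

Consider any chain in (2). The gaps inside the range of $A_k$ but outside that of $A_{k-1}$ have total length $w_1(A_k)-w_1(A_{k-1})$. Their far ends are within $r_1(A_k)$ of $x$. They therefore contribute to (1) at least the $k$th term of (2), and so $\Lambda\le\bar h$.

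If points are added one at a time in order of distance, each step adds one gap whose far end is at distance exactly $r_1(A_k)$. This gives equality and proves (a).

**Lower bound.** Fix a maximizing chain, and let $c_k$ be its $k$th term. Since $w_j\le2r_j$,

$$c_k\,w_j(A_k)\le2\big(w_j(A_k)-w_j(A_{k-1})\big)\tag{5}$$

for every $j$. For $j\notin J(A_k)$ both sides vanish.

Put $\Phi(S)=\frac12\sum_{k\ge1:\,A_k\subseteq S}c_k$. The indices in this sum form an initial segment. By (5) and telescoping, a cut of $S$ in any active attribute $j$ decreases $\Phi$ in expectation by

$$\frac12\sum_{k\ge1:\,A_k\subseteq S}c_k\frac{w_j(A_k)}{w_j(S)}\le\sum_{k\ge1:\,A_k\subseteq S}\frac{w_j(A_k)-w_j(A_{k-1})}{w_j(S)}\le1.$$

Hence $\bar h\ge\Phi(D)=\Lambda/2$. If $x$ is a vertex of the bounding box, then $w_j=r_j$, and the factors $2$ and $\frac12$ can be dropped.

**Upper bound.** Fix $a>1$ and $b>0$, and set $t=\frac{a+1}{a-1}(\ln d+ab)$. From any starting node other than $\{x\}$, (4) gives

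$$\mathbb E\max_jZ_j(t)\le\Big(\sum_j\mathbb EZ_j(t)^a\Big)^{1/a}\le e^{-b}.$$

Start at $D$, and let $\nu$ be the first integer with $S_{\nu t}=\{x\}$. After repetitions are deleted, the sets $S_{\nu t}\subseteq\dots\subseteq S_t\subseteq S_0$ form a chain allowed in (2). Since $r_j\le w_j$, every realization satisfies

$$\Lambda\ge\sum_{k<\nu}\Big(1-\max_{j\in J(S_{kt})}\frac{w_j(S_{(k+1)t})}{w_j(S_{kt})}\Big).$$

Taking expectations and using the Markov property gives $\Lambda\ge(1-e^{-b})\mathbb E\nu$. By (3), $\bar h\le dt\,\mathbb E\nu$. Therefore

$$C_d\le d\cdot\frac{a+1}{a-1}\cdot\frac{\ln d+ab}{1-e^{-b}}.$$

The choice $a=3$, $b=1$ completes (b). For large $d$, the choice $a=b=(\ln d)^{1/3}$ gives $C_d\le(1+o(1))d\ln d$.

**Optimality.** Let $x=0$, and fix positive integers $m$ and $G$. For $0\le k\le m$, let $D_k$ consist of $0$ and the points $(2^{-s_1},\dots,2^{-s_d})$ with

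$$s\in\{0,\dots,mG\}^d,\qquad\min_js_j\in\{iG:k\le i<m\}.$$

Thus $D_m=\{0\}$.

On subsets of $D_0$ containing $0$ we have $w_j=r_j$, and $\max_jw_j$ takes at most $m$ positive values. Each term of (2) is at most $1$. If $\max_jw_j$ is the same for $A_{k-1}$ and $A_k$, the term is zero, as one sees from a widest attribute of $A_{k-1}$. Hence $\Lambda(0;D_0)\le m$.

Now start the walk at $D_k$. Its cuts impose constraints $s_j\ge c_j$, where initially $c_j=kG$. Suppose that some attribute is still uncut and that all $c_j\le(k+1)G$. Then the point with exponent vector $c$ is present, so $w_j=2^{-c_j}$ for all $j$. The next attribute is therefore uniform among all $d$, and its $c_j$ increases by a geometric variable of mean $2$.

If all $c_j$ are still at most $(k+1)G$ once every attribute has been cut, the node at that moment is $D_{k+1}$. This event has probability tending to one as $G\to\infty$. Consequently $h(0;D_0)$ converges in law to a sum of $m$ coupon-collector times, each of mean $dH_d$. Fatou's lemma gives $\liminf_G\bar h(0;D_0)\ge m\,dH_d$. Thus $C_d\ge dH_d$, with examples of arbitrarily large depth. ∎

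For $m=1$ and $d\ge2$, this dataset has $\bar h\le C_d$, while (1) gives $1+G/2$ for every coordinate projection.

### A.4 Proof of Proposition 3.4

For $j\in J(P_i)$, passing to $P_{i+1}$ shortens the longer side of the range by at least $r_j(P_i)/2$. The chain $P_K\subsetneq\dots\subsetneq P_0$ therefore has value at least $K/2$.

Conversely, take any chain in (2). Group its indices $k\ge1$ by the largest $i$ with $A_k\subseteq P_i$. There are at most $K$ groups, each consisting of consecutive indices. The smallest set of group $i$ is not contained in $P_{i+1}$, so it has $r_j>r_j(P_i)/2$ for some $j$. The same holds for every set in the group. Using this $j$ in each term bounds the contribution of the group by $2w_j(P_i)/r_j(P_i)\le4$.

To compute $K$, sort the points by $|y^{(j)}-x^{(j)}|$ for each $j$. All rounds together need one pass through each list and $O(d)$ further work per round. There are at most $n-1$ rounds. ∎

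### A.5 Proof of Theorem 3.5

Bounding the variance of a monotone hitting time through the jumps of its remaining mean is a method of Aldous (2016). Those jumps have no uniform bound here, so we first prove a tail estimate for them.

**One step.** Fix a node $S\ne\{x\}$ and put $q=|J(S)|$. Let $\Delta=\bar h(S)-\bar h(S^{j,s})$ for a random cut $(j,s)$. Then $\mathbb E\Delta=1$, and $\Delta\ge0$ by Lemma 3.1. We claim that

$$\Pr[\Delta>u]\le\frac1{4q}\,e^{1-u/(4q)}\qquad(u\ge4q).\tag{6}$$

For $j\in J(S)$, let $O_j$ be the set of cut values in attribute $j$ for which $\Delta>u$. Put $\rho_j=|O_j|/w_j(S)$ and $\rho=\sum_j\rho_j=q\Pr[\Delta>u]$. We may assume that $\rho>0$, so that $\bar h(S)>u$.

Run the walk from $S$, and let $\sigma$ be the first time with $\bar h(S_t)<\bar h(S)-u$. By (3), $u\le q\,\mathbb E\sigma$.

Before $\sigma$, every $s\in O_j$ lies in the range of $S_t$ in attribute $j$. Otherwise $S_t\subseteq S^{j,s}$, and Lemma 3.1 would give $t\ge\sigma$. By the same lemma, a cut at such an $s$ triggers $\sigma$. Put $Y_t=\sum_j(\rho_j/\rho)Z_j(t)$. By Jensen's inequality, $\sigma$ occurs at rate at least

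$$\sum_{j:\rho_j>0}\frac{\rho_j}{Z_j(t)}\ge\frac\rho{Y_t}.$$

Since $Y$ is nonincreasing, the conditional mean of $(\sigma-t)^+$ at time $t$ is at most $Y_t/\rho$. With (4), this yields

$$u/q\le\mathbb E\sigma\le t+e^{-t/4}/\rho.$$

Taking $t=u/q-4$ proves (6).

For integers $k\ge2$, (6) and $\mathbb E\Delta=1$ give

$$\mathbb E\Delta^k\le(4q)^{k-1}+\int_{4q}^\infty ku^{k-1}\Pr[\Delta>u]\,du\le(4q)^{k-1}\,k!\sum_{i=0}^k\frac1{i!}.$$

In particular, $\mathbb E\Delta^2\le20d$. With $v=24d$, summing the exponential series gives

$$\mathbb Ee^{\eta\Delta}\le1+\eta+v\eta^2\le e^{\eta+v\eta^2}\qquad\big(|\eta|\le1/(8d)\big).\tag{7}$$

**The whole path.** The successive decrements satisfy $\sum_{i=1}^h\Delta_i=\bar h$. Hence $\bar h-h=\sum_{i=1}^h(\Delta_i-1)$ is a sum of martingale differences, stopped at a bounded time. Orthogonality gives $\operatorname{Var}h\le20d\bar h$.

By (7) and optional stopping, $\mathbb E\exp(\eta\bar h-(\eta+v\eta^2)h)\le1$. For $M$ independent trees it follows that

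$$\mathbb E\exp\big(M[\eta(\bar h-\hat h_M)-v\eta^2\hat h_M]\big)\le1.$$

Let $\eta_0=\epsilon/(2v(\bar h+\epsilon))\le1/(2v)$. Use $\eta=\eta_0$ for the event $\hat h_M\le\bar h-\epsilon$, and $\eta=-\eta_0$ for the event $\hat h_M\ge\bar h+\epsilon$. On the respective event, the bracket is at least

$$\eta_0\epsilon-v\eta_0^2(\bar h+\epsilon)=\frac{\epsilon^2}{4v(\bar h+\epsilon)}.$$

Markov's inequality gives the tail bound.

**Optimality.** Let $x=0$ and

$$D=\{0\}\cup\big(\{G^{-k}:0\le k<m\}\times\{2^{-s}:0\le s\le G\}^{d-1}\big),$$

with integer exponents. All attributes stay active until isolation, and $m$ cuts in the first attribute always isolate $x$. Thus $h$ is dominated by a sum of $m$ independent geometric variables of mean $d$.

As $G\to\infty$, with probability tending to one, each cut in the first attribute removes only one of its values, and no other attribute is exhausted earlier. On this event $h$ equals the dominating sum. By dominated convergence, the mean and variance of $h$ tend to $md$ and $md(d-1)$. ∎

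## B Proofs in Section 4

Scale so that $U=1$, and write $\gamma=\ln\Gamma=\mu_d\sqrt{2\ell}$. We compare the iTree with the same walk $B_t$ started from a solid box $B_0\ni x$ with positive widths. The $d$ coordinate intervals of $B_t$ evolve independently.

### B.1 The walk on a solid box

Let $\tau_j(\theta)$ be the first time at which $r_j(B_t)\le\theta$. Suppose that interval $j$ of $B_0$ extends by $a$ and $b$ on the two sides of $x^{(j)}$. We call

$$u=\ln^+(a/\theta)+\ln^+(b/\theta)$$

the *parameter* of $\tau_j(\theta)$, where $\ln^+z=\ln\max(z,1)$. Let $T(u)$ denote the sum of a Poisson$(u)$ number of independent standard exponential variables.

**Lemma B.1.** *We can write $\tau_j(\theta)=T(u)+E$ with $E\ge0$ and $\mathbb EE\le4$.*

**Proof.** Each cut multiplies the side on which it falls by an independent uniform variable. Generate these multipliers in advance, separately for the two sides. A side of length $b>\theta$ needs $1+\mathrm{Poisson}(\ln(b/\theta))$ cuts to reach length at most $\theta$, independently of the other side.

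Any other cut before $\tau_j(\theta)$ falls on a side of length at most $\theta$, while the opposite side has some length $z>\theta$. The expected number of such cuts before the long side is next cut is at most $\theta/z$.

For a side of initial length $b>\theta$, the later values of $\ln(z/\theta)$ form a unit-rate Poisson process on $(0,\ln(b/\theta))$. The sum of $\theta/z$ over all its lengths $z>\theta$ therefore has mean

$$\theta/b+\int_0^{\ln(b/\theta)}e^{-s}\,ds=1.$$

So the number of cuts exceeds a Poisson$(u)$ variable by a nonnegative amount of mean at most $4$. The waiting times are standard exponentials independent of the cuts. ∎

The variable $T(u)$ is stochastically increasing in $u$, has mean $u$ and variance $2u$, and is asymptotically normal. Its standardization is bounded in $L^2$, hence uniformly integrable. If all $d$ parameters equal $u=(1+o(1))\ell$, we obtain

$$\mathbb E\min_j\tau_j=u-\gamma+o(\gamma),\qquad\mathbb E\max_j\tau_j=u+\gamma+o(\gamma).\tag{8}$$

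If the parameters are all at least $u$, or all at most $u$, the corresponding inequalities hold.

Next let $\tau$ and $\tau'$ have parameters $(1+o(1))\ell$ and $(2+o(1))\ell$. They need not be independent. Then

$$\mathbb E(\tau-\tau')^+=O(1).\tag{9}$$

Indeed, the difference $X$ of their $T$-parts has mean $-c$ with $c\sim\ell$ and variance $O(\ell)$, and $X^+\le(X+c)^2/(4c)$.

**Lemma B.2.** *Let $D\subset B_0$, and let $\sigma$ be a finite stopping time of $B_t$.*

*(a) We have $\bar h(D)\le d\,\mathbb E\sigma+\mathbb E\bar h(D\cap B_\sigma)$.*

*(b) Let $\lambda\ge1$. If $\lambda w_j(D\cap B_t)\ge w_j(B_t)$ for all $j$ and all $t<\sigma$, then $\bar h(D)\ge(d/\lambda)\,\mathbb E\sigma+\mathbb E\bar h(D\cap B_\sigma)$.*

**Proof.** The coupling of A.1 also applies when the larger set is a solid box. It gives $S_t\subseteq D\cap B_t$, so (a) follows from (3) and Lemma 3.1.

For (b), we maintain $S_t\supseteq D\cap B_{\lambda t}$ up to and including time $\sigma/\lambda$. Before that time, this inclusion makes all attributes of $S_t$ active. Cuts of $S_t$ in attribute $j$ have intensity $1/w_j(S_t)$ per unit of length and time. By hypothesis this is at most $\lambda/w_j(B_{\lambda t})$, the intensity for the accelerated box.

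We may therefore apply to the box every cut of $S_t$ that meets it, and generate the remaining cuts of the box independently. A cut that misses the box removes none of its points, so the inclusion persists. Now apply (3) at time $\sigma/\lambda$, and then Lemma 3.1. ∎

We always take $\lambda=(1-4/\ell)^{-1}$. Dividing a quantity of size $O(\ell)$ by $\lambda$ changes it by $O(1)$.

### B.2 Depth of the normal points

In all three models, a normal point $x$ lies in a box $B_0$ that is contained in the normal region and has all widths at least $R/4$. If a box $B$ with $x\in B\subseteq B_0$ has all widths above $\ell$, density gives $w_j(\mathcal N\cap B)\ge w_j(B)-2$.

Apply Lemma B.2(b) to $\mathcal N\cap B_0$ with $\sigma=\min_j\tau_j(\ell)$. All parameters are at least $\ln(R/(8\ell))=\ell-o(\gamma)$. By (8) and Lemma 3.1, uniformly over normal points,

$$\bar h(x;D)/d\ge\ell-\gamma-o(\gamma).\tag{10}$$

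In every necessity example, the normal set consists of $0$ and the points of $\{1,\dots,\lfloor R\rfloor\}^d$ that lie in the normal region. This set is $1$-dense in that region. The anomalies will lie in $[1,2R]^d$.

Take $x=0$ and $B_0=[0,2R]^d$. At time $\min_j\tau_j(1/2)$ the box contains no other data point. Lemma B.2(a) and (8) give

$$\bar h(0;D)/d\le\ell-\gamma+o(\gamma).\tag{11}$$

### B.3 Proofs of Theorems 4.2 and 4.4

Let $\mathcal A$ be the set of anomalies and put $\alpha=W/L$, so that $W\le\alpha$. For Theorem 4.2, take $W=L=1$ and assume by symmetry that the anomaly has first attribute $R+g$. The necessity example below then has a single anomaly.

**Sufficiency.** Let $g\ge\alpha^2\Gamma^{1+\epsilon}$, so that $W\le g$, and let $x\in\mathcal A$. Choose a box $B_0\supset D$ whose first interval is $[0,x^{(1)}+W]$, and set $\sigma=\tau_1((x^{(1)}-R)/2)$. Its parameter is at most $\ln(1+R/g)+O(1)$, and $D\cap B_\sigma\subseteq\mathcal A$. Lemmas 3.1, B.1 and B.2(a) give

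$$\bar h(x;D)\le d\ln(1+R/g)+O(1)+\bar h(x;\mathcal A).$$

For the last term, start from the cube of radius $W$ around $x$ and stop at $\max_j\tau_j(L/2)$. The parameters equal $2\ln(2\alpha)$. The mean and variance of $T(u)$ give

$$\bar h(x;\mathcal A)/d\le2\ln\alpha+O(1+\sqrt{\ln\alpha})=2\ln\alpha+o(\gamma).$$

Since $\alpha^2\Gamma^{1+\epsilon}=o(R)$, we conclude that $\bar h(x;D)/d\le\ell-(1+\epsilon)\gamma+o(\gamma)$. This is below the bound (10) for large $\ell$.

**Necessity.** Let $g=\alpha^2\Gamma^{1-\epsilon}=e^{o(\ell)}$ and $k=\lfloor\alpha/2\rfloor$. Take

$$x=(R+g+W/2,\ R/2,\dots,R/2),\qquad\mathcal A=x+L\{-k,\dots,k\}^d.$$

On a product set the attributes evolve independently. Formula (1) therefore gives $\bar h(x;\mathcal A)=2dH_k\ge2d\ln(\alpha/2)$.

Let $B_0=[0,R+g+W]\times[0,R]^{d-1}$ and $\sigma=\min_j\tau_j(\ell g)$. Before $\sigma$, every width of $B_t$ exceeds $\ell g$. Density in $B_t\cap Q$ gives

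$$w_j(D\cap B_t)\ge w_j(B_t)-(g+W+2)\ge w_j(B_t)-4g,$$

so Lemma B.2(b) applies.

The parameter of $\tau_1$ is $\ln(R/(\ell g))+O(1)$, and the others are $2\ln(R/(\ell g))+O(1)$. By (9), $\mathbb E\sigma=\ell-\ln g+o(\gamma)$.

Up to time $\sigma$, cuts that split $\mathcal A$ arrive at rate at most $dW/(\ell g)$. Hence $\Pr[\mathcal A\not\subseteq B_\sigma]=O(W/g)=O(\Gamma^{\epsilon-1})=o(1/\ell)$. Lemma B.2(b) now yields

$$\bar h(x;D)/d\ge\ell-\ln g+2\ln\alpha-o(\gamma)=\ell-(1-\epsilon)\gamma-o(\gamma).$$

This exceeds the bound (11), so detection fails. ∎

### B.4 Proof of Theorem 4.3

Let $x$ be the center of $Q$, and take $B_0=Q$.

**Sufficiency.** Let $g\ge\sqrt R\,\Gamma^{1+\epsilon}$. At time $\max_j\tau_j(g/2)$ the box contains no normal point. The parameters equal $2\ln(R/g)\le\ell-2(1+\epsilon)\gamma$. Lemma B.2(a) and (8) give

$$\bar h(x;D)/d\le\ell-(1+2\epsilon)\gamma+o(\gamma),$$

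which is below (10).

**Necessity.** Let $g=\sqrt R\,\Gamma^{1-\epsilon}$, and set

$$\sigma=\min\Big\{\max_j\tau_j(\ell g),\ \min_j\tau_j(\ell)\Big\}.$$

Before $\sigma$, all widths of $B_t$ exceed $\ell$, and some attribute $i$ has a side longer than $\ell g$. The part of $B_t$ at distance at least $g$ from $x$ along that side is a box inside $\Omega$. Hence $w_j(D\cap B_t)\ge w_j(B_t)-2$ for $j\ne i$.

In attribute $i$, any side longer than $g+1$ has a normal point of $B_t$ within distance $1$ of its end. A shorter side loses at most $g+1$, because $x\in D\cap B_t$. Thus $w_i(D\cap B_t)\ge w_i(B_t)-g-2$, and Lemma B.2(b) applies.

The times $\tau_j(\ell g)$ have parameter $\ell-2(1-\epsilon)\gamma+o(\gamma)$, and the times $\tau_j(\ell)$ have parameter $(2+o(1))\ell$. By (9), $\mathbb E\sigma=\mathbb E\max_j\tau_j(\ell g)-O(1)$. Then (8) gives

$$\bar h(x;D)/d\ge\ell-(1-2\epsilon)\gamma-o(\gamma),$$

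which exceeds (11). ∎

## C Proofs in Section 5

### C.1 Proof of Theorem 5.1

Here $\mathcal B$ consists of the prefixes $\{0,y_1,\dots,y_i\}$. Proposition 3.2 expresses $\bar h$ as a Laurent polynomial in the coordinates. A chain that omits the $i$th prefix contributes a term independent of $y_i$. The full chain contributes

$$\Big(-\frac1d\Big)^{m-1}\prod_{i=1}^{m-1}\sum_{j=1}^d\frac{y_i^{(j)}}{y_{i+1}^{(j)}}.$$

Choose $j=1,2,1,2,\dots$ in successive factors. The resulting monomial contains, for each $i$, a coordinate $z_i$ of $y_i$ with nonzero exponent. Its coefficient in $\bar h$ is nonzero, because all monomials of this product have the same sign and no other chain involves every point.

The operator $\prod_iz_i\,\partial/\partial z_i$ multiplies each monomial by a constant, and this one by a nonzero constant. Therefore $\partial^m\bar h/\partial z_1\cdots\partial z_m$ is a nonzero Laurent polynomial, and it cannot vanish on an open set.

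If $\bar h$ were locally a sum of functions each omitting some $y_i$, its mixed differences in $z_1,\dots,z_m$ would vanish there. So would this derivative, which is a contradiction. ∎

### C.2 Proof of Theorem 5.2

We use two known facts. Counting the independent sets of a graph is #P-hard (Provan and Ball, 1983), and hence so is counting $k$-cliques with $k$ in the input. Under ETH, the existence of a $k$-clique in an $N$-vertex graph cannot be decided in time $\varphi(k)N^{o(k)}$ for any computable $\varphi$ (Chen et al., 2006).

It thus suffices to count $k$-cliques in polynomial time from the expected depths of polynomial-size datasets of dimension at most $2k+1$. The first step is modeled on hardness proofs for volumes of unions of boxes (Chan, 2010; Bringmann and Friedrich, 2013).

**From cliques to dominance.** Let the vertices be $0,\dots,N-1$, where $2\le k\le N$. Put $q=2k$, and write vectors of length $q$ as $(a_1,b_1,\dots,a_k,b_k)$. Let $Y$ consist of the following vectors, with all unspecified entries zero:

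- for each $i$ and each integer $0\le a\le N$, the vector with $(a_i,b_i)=(a,N-a)$;
- for each $i<i'$ and each ordered pair $(u,v)$ of equal or nonadjacent vertices, the vector with $(a_i,b_i)=(u,N-1-u)$ and $(a_{i'},b_{i'})=(v,N-1-v)$.

Let $F_k$ count the vectors $z\in\{0,\dots,N-1\}^q$ for which no $y\in Y$ satisfies $y\le z$ coordinatewise. The first family forces $a_i+b_i\le N-1$ for each $i$. The second then requires that the indices with equality carry distinct, pairwise adjacent vertices $a_i$. Each other index has $\binom N2$ choices. Writing $c_s$ for the number of $s$-cliques, with $c_0=1$ and $c_1=N$, we get

$$F_k=\sum_{s=0}^k\binom ks\binom N2^{k-s}s!\,c_s.$$

Thus $F_2,\dots,F_k$ determine $c_k$, and it remains to show how to compute $F_k$.

**From dominance to depth.** Let $e_1,\dots,e_q$ be the unit vectors of $\mathbb R^q$. Take $x=0$ and

$$D_m=\{(0,ve_j):v\in\{0,\dots,N\},\ 1\le j\le q\}\ \cup\ \big(\{1,\dots,m\}\times Y\big)\subset\mathbb Z^{1+q}.$$

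An axis point can be removed only by a cut in its own attribute, and the axis points determine the last $q$ widths. These widths $z_1(t),\dots,z_q(t)$ are therefore independent chains. Each starts at $N$ and jumps at rate one from $v\ge1$ to a uniform element of $\{0,\dots,v-1\}$.

Let $f(t)$ be the probability that no $y\in Y$ satisfies $y\le z(t)$. While some such $y$ exists, the width of the first attribute follows an independent chain of the same kind started at $m$. Afterwards that attribute is inactive. Let $\pi_m(t)$ be the probability that the chain started at $m$ is positive at time $t$. By (1) and (3),

$$\bar h(0;D_m)=qH_N+\int_0^\infty\pi_m(t)\,(1-f(t))\,dt.$$

The chain started at $m$ makes at most $m$ jumps, and exactly $m$ with positive probability. Hence $e^t\pi_m(t)$ is a polynomial of degree exactly $m-1$. Its rational coefficients are computable in polynomial time.

Put $m_*=q(q+1)N$. By triangular elimination, the depths for $m=1,\dots,m_*$ determine $\int_0^\infty t^ie^{-t}f(t)\,dt$ for all $i<m_*$. Equivalently, they determine the first $m_*$ Taylor coefficients at $\zeta=1$ of the Laplace transform $\hat f(\zeta)$.

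By independence, $f$ is a linear combination of the functions $t^le^{-it}$ with $0\le i\le q$ and $0\le l<qN$. Consequently

$$\hat f(\zeta)=\frac{P(\zeta)}{\prod_{i=0}^q(\zeta+i)^{qN}},\qquad\deg P<m_*,$$

and the known Taylor coefficients determine the polynomial $P$.

Finally, $Ne_j\in Y$ for every $j$, so the event defining $f$ requires a jump in each of the $q$ chains. After exactly one jump in each, $z$ is uniform on $\{0,\dots,N-1\}^q$. Thus $f(t)=F_kN^{-q}t^q+O(t^{q+1})$ as $t\to0$, which gives

$$F_k=\frac{N^q}{q!}\lim_{\zeta\to\infty}\zeta^{q+1}\hat f(\zeta).$$

The limit is a coefficient of $P$. All steps consist of rational linear algebra of polynomial size. Each $D_m$ has polynomially many points, and its entries are at most $\max(m,N)\le|D_m|$. This completes the reduction. ∎
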